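# Personalizing Arbitrary Reward Networks in Polynomial Time with Shared Low-Rank Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized Reinforcement Learning from Human Feedback (RLHF) fits one reward model per user, and Low-Rank Adaptation (LoRA) with a shared factor is meant to do so from little data. For nonlinear reward networks, the known guarantee requires solving a nonconvex likelihood problem globally, and its cost per user grows with the width $d$. We remove both obstacles when the inputs of the adapted layers are smoothed by Gaussian noise and the learner chooses the comparisons. Fix the rank, the number of adapted layers and the norm bounds. For every Lipschitz network, $N$ users sharing a down-projection can be learned to error $\epsilon$ from $(1+d/N)\,\mathrm{poly}(1/\epsilon)$ comparisons each. If the network is smooth and the down-projection reads some features that the frozen network nearly ignores, the running time is $\mathrm{poly}(d,N,1/\epsilon)$. In wide networks this condition holds after a random perturbation of any down-projection. The network may have any size and architecture, and the updates need not be small or orthogonal to the frozen weights. Three lower bounds show that the result fails if the other factor is shared, if the comparisons are passive (under a lattice assumption), or if the condition on the down-projection is dropped.

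## 1 Introduction

Large language models are commonly aligned by learning a reward from pairwise comparisons and then optimizing a policy against it (Ouyang et al., 2022). People disagree, so one reward cannot serve everyone. Yet a single person labels too few comparisons to train a large network. Personalized RLHF therefore looks for structure that users have in common (Zhong et al., 2024; Park et al., 2024).

LoRA (Hu et al., 2021) offers such structure. It replaces a frozen matrix $W$ by $W+BA$, where the down-projection $A$ and the up-projection $B$ have small rank $k$. Liu, Wang, Li, Shen and Yang (2025) let all users share $B$ and analyze the maximum likelihood estimator for general smooth rewards. Their work leaves two questions. First, no efficient algorithm is known to attain its guarantee. Second, every user still learns a $k\times d$ matrix, so for square weights sharing saves only a constant factor.

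This paper gives an efficient algorithm whose cost per user is independent of the width once there are enough users. Our contributions are the following.

- **A width-free cost per user.** A spectral method finds shared subspaces of dimension $\mathrm{poly}(1/\epsilon)$ to which the users' adapters can be restricted. This gives $(1+d/N)\,\mathrm{poly}(1/\epsilon)$ comparisons per user for every Lipschitz network, including ReLU networks. No user diversity or identifiability is assumed (Theorems 1 and 2).
- **A polynomial-time algorithm.** For smooth networks, we learn the adapters of all layers in time $\mathrm{poly}(d,N,1/\epsilon)$, under a condition on $A$ that is generic in wide networks (Theorem 3). The method uses inputs on which all adapters are nearly inactive. There the unknown gradient can be back-propagated through the known network. To our knowledge, the result is new even for one user.
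- **Lower bounds.** Sharing $A$, choosing the comparisons and the condition on $A$ are each needed (Theorem 4).

## 2 Related Works

**Reinforcement Learning from Human Feedback.** Zhu et al. (2023) and Zhan et al. (2023) give statistical guarantees for a single reward. Zhong et al. (2024), Park et al. (2024) and Kang (2026) study personal linear heads on a shared representation. Liu et al. (2025) allow nonlinear dependence on the personal parameters, as we do. Efficient algorithms are known for shared subspaces in linear and related models (Tripuraneni et al., 2021; Niu et al., 2024; Ding et al., 2026). From this literature we borrow the use of two independent labels to estimate a second moment (Kong et al., 2020; Niu et al., 2024).

**Low-Rank Adaptation.** Tian et al. (2024) and Guo et al. (2024) proposed sharing the down-projection. Jang et al. (2024) analyze the LoRA landscape for a linearized network. The closest algorithmic result is that of Dayi and Chen (2024). They analyze online SGD for a rank-one update of a two-layer network with Gaussian inputs, in a direction orthogonal to the frozen weights. Single-index and attention models are studied by Nwemadji et al. (2026) and Duranthon et al. (2026). These works use passive samples. We use chosen comparisons, and in return handle arbitrary networks, any fixed rank, several adapted layers and smoothed non-Gaussian data.

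**Learning low-dimensional structure.** Gradient outer products are a classical tool (Samarov, 1993). Diakonikolas et al. (2024) combine them with Gaussian smoothing and queries to learn multi-index models, and our first stage follows their approach. Chen, Klivans and Meka (2021) learn deep ReLU networks in time polynomial in the dimension and exponential in the network size. The models in these works depend on few directions. Our rewards may depend on all directions, and only the change made by fine-tuning is low-dimensional. Our passive lower bound adapts the reduction of Song, Zadik and Bruna (2021).

## 3 Problem Formulation

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $P_U$ for the projection onto a subspace $U$. The constants $C,c>0$ depend only on the parameters $k,H,L$ defined below, and may change between occurrences. For $a,b\le 1/2$, the notation $a\ll b$ means $a\le b^C$ for a sufficiently large such $C$.

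**Trajectories.** A trajectory is a pair $\tau=(s,\xi)$. The nominal part $s$ contains the prompt and the nominal actions, and follows an arbitrary distribution. The part $\xi=(\xi_1,\dots,\xi_H)\sim\mathcal N(0,I_{dH})$ is an independent perturbation of the action features at $H$ steps. We call this joint law $\mu$, and write $\|\cdot\|_2$ for the $L^2(\mu)$ norm. Other constant noise levels reduce to this one by rescaling.

**Relationship between Preference and Reward Functions.** Shown $\tau_0$ and $\tau_1$, user $i$ returns an independent Bradley–Terry label $o\in\{\pm1\}$ with
$$\mathbb E[o]=\tanh\big((r_i(\tau_0)-r_i(\tau_1))/2\big).$$

**Personalized Reward Functions.** The reward network has $H$ adapted matrices:
$$u_h=\phi_h(s,x_{<h})+\xi_h\in\mathbb R^d,\qquad x_h=(W_h+\Delta_h)u_h,\qquad r=f(s,x_1,\dots,x_H).$$
The frozen blocks $\phi_h$ and $f$ are known and may have any size. The case $H=1$ is one adapted matrix with smoothed input, at any depth. Larger $H$ covers recurrent networks that read a new action at each adapted step.

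We take each $W_h$ to have full row rank. Then $\Delta_h=W_h\Gamma_h$, where $\Gamma_h=W_h^+\Delta_h$ has the same row space as $\Delta_h$. Let $F(s,y)$ and $\Psi_h(s,y_{<h})$ be the values of $f$ and $\phi_h$ in the *frozen* network on the trajectory $(s,y)$. Suppressing $s$, the adapted reward is
$$r_\Gamma(\xi)=F(Y_\Gamma),\qquad (Y_\Gamma)_h=\xi_h+\Gamma_h\big(\Psi_h(Y_\Gamma)+\xi_h\big). \tag{1}$$
We work with (1) throughout. The symbols $\nabla_h$ and $D_h$ denote the gradient and Jacobian in block $h$.

**Learning Personalized Reward Functions via LoRA.** An adapter $\Gamma=(\Gamma_h)_h$ is *admissible* if $\operatorname{rank}\Gamma_h\le k$ and $\|\Gamma_h\|_F\le L$ for all $h$, where $L\ge2$. User $i$ has reward $r_i=r_{\Gamma_i}$ for an admissible adapter
$$\Gamma_{i,h}=B_{i,h}A_h .$$
The shared matrix $A_h\in\mathbb R^{k\times d}$ has orthonormal rows spanning a subspace $R_h$. Both factors are unknown.

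The learner may sample from $\mu$, evaluate the frozen network and its derivatives, and ask any user to compare two trajectories. Time counts real arithmetic operations and network evaluations. The error of the estimates $\hat r_1,\dots,\hat r_N$ is
$$\mathrm{Err}=\frac1N\sum_{i=1}^N\sqrt{\operatorname{Var}_\mu(r_i-\hat r_i)} .$$

## 4 Algorithm Design and Analysis

### 4.1 Algorithms

The shared stage finds the directions to which the users are sensitive, and propagates them backward through the frozen network.

**Algorithm 1 (shared stage).** The parameter is $\eta$. Let $\rho=\sqrt{1-\eta^2}$.

1. For each user, repeat the following $\lceil d\eta^{-10}/N\rceil$ times. Draw $(s,\xi)\sim\mu$ and independent $\zeta,\zeta'\sim\mathcal N(0,I_{dH})$. Obtain a label $o$ for the pair $(s,\rho\xi\pm\eta\zeta)$ and a label $o'$ for the pair $(s,\rho\xi\pm\eta\zeta')$.
2. Let $\hat\Sigma$ be the average of $oo'(\zeta\zeta'^\top+\zeta'\zeta^\top)/(2\eta^2)$.
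3. For $h=H,\dots,1$, use unlabeled samples to estimate
$$\Lambda_h=\mathbb E_\mu\Big[\nabla_hF\,\nabla_hF^\top+\sum_{l>h}(D_h\Psi_l)^\top P_l\,D_h\Psi_l\Big]$$
within $\eta^2$ in operator norm. Let $V_h$ be the span of the eigenvectors with eigenvalue above $2\eta^2$, taken from this estimate and from the diagonal block $\hat\Sigma_{hh}$. Set $P_h=P_{V_h}$.

The personal stage builds a list $\mathcal L$ of adapters and ends with the following **selection step**. Obtain labels for $\lceil\theta^{-5}\log(2|\mathcal L|)\rceil$ fresh pairs drawn from $\mu\otimes\mu$. Return the adapter whose predicted label means have the least empirical squared loss.

**Algorithm 2 (personal stage, one user).** The parameters are $n,\delta,\theta$.

1. Draw $n$ *probes* from $\mu$. At probe $j$, use finite differences to obtain $\hat g_h^j\in V_h$ within $\delta$ of $P_h\nabla_hr_i$.
2. At each probe, compute for $h=H,\dots,1$
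$$\hat p^j_h=\hat g^j_h-P_h\Big(\nabla_hF+\sum_{l>h}(D_h\Psi_l)^\top\hat p^j_l\Big). \tag{2}$$
3. For every choice of sets $I_1,\dots,I_H\subseteq[n]$ of size at most $k$, let $S_h=\operatorname{span}\{\hat p_h^j:j\in I_h\}$. Solve two convex problems for each $h$.
   - Among matrices with $M=P_{S_h}MP_h$, $MP_{S_h}=P_{S_h}$ and $\|M\|_F\le2L\sqrt k$, let $M_h$ minimize the average over $n$ fresh unlabeled samples of
   $$\|M\nabla_hF\|^2+\sum_{l>h}\|M(D_h\Psi_l)^\top P_{S_l}\|_F^2. \tag{3}$$
   - Among matrices with $G=P_{S_h}GP_h$ and $\|G\|_F\le L$, let $G_h$ minimize
   $$\frac1n\sum_j\|G(\hat g_h^j-M_h\hat g_h^j)-M_h\hat g_h^j\|^2. \tag{4}$$

   Add the adapter $(G_h^\top)_h$ to $\mathcal L$.
4. Run the selection step.

### 4.2 Definitions and Assumptions

**Assumption 1 (Scale).** For every $s$, the maps $F$ and $\Psi_h$ are $L$-Lipschitz in $y$. Under $\mu$, the variables $F$ and $\langle v,\Psi_h\rangle$ have sub-Gaussian norm at most $L$, for all unit vectors $v$.

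Activations may therefore have norm of order $\sqrt d$.

**Assumption 2 (Smoothness).** The derivatives of $F$ and $\Psi_h$ are $L$-Lipschitz in operator norm.

**Definition 1 (Novelty).** The down-projection is *$\kappa$-novel* if for each $h$ there is a $k$-dimensional subspace $K_h$ such that $\|P_{K_h}a\|\ge\|a\|/L$ for all $a\in R_h$, and
$$\mathbb E_\mu\|P_{K_h}\nabla_hF\|^2+\sum_{l>h}\mathbb E_\mu\|A_l\,D_h\Psi_l\,P_{K_h}\|_F^2\le\kappa^2 .$$

In words, each feature read by the adapter has a component that the frozen network nearly ignores. Its other component is unrestricted, and the learner does not know $K_h$. For example, $\kappa=0$ if every unit vector of $R_h$ has a component of length at least $1/L$ in $\ker W_h$.

### 4.3 Main Results

We first show that restricting the adapters to the shared subspaces preserves the rewards. Write $P\Gamma P=(P_h\Gamma_hP_h)_h$.

**Theorem 1 (Shared subspaces).** *Under Assumption 1, for $\eta\ll1/2$, with probability at least $1-\eta$ we have $\dim V_h\le\eta^{-C}$ for all $h$, and*
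$$\frac1N\sum_i\|r_i-r_{P\Gamma_iP}\|_2\le C\eta^c .$$

**Theorem 2 (Every Lipschitz network).** *Under Assumption 1, for every $\epsilon\le1/2$, an algorithm returns admissible adapters with $\mathbb E[\mathrm{Err}]\le\epsilon$. It asks each user for at most*
$$N_p=(1+d/N)\,\epsilon^{-C} \tag{5}$$
*comparisons, and runs in time $\mathrm{poly}(d,N)\exp(\epsilon^{-C})$.*

Our main result removes the exponential.

**Theorem 3 (Polynomial time).** *Let $\epsilon\le 1/2$. Suppose that Assumptions 1 and 2 hold, and that the down-projection is $\kappa$-novel with $\kappa\ll\epsilon$. Then Algorithms 1 and 2 return admissible adapters with $\mathbb E[\mathrm{Err}]\le\epsilon$. They use the number of comparisons in (5), and run in time $\mathrm{poly}(d,N)\,\epsilon^{-C}$.*

**Proof Sketch.** Call a trajectory an *anchor* if all the features $A_hu_h$ are nearly zero. At an anchor the adapted and frozen networks have almost the same activations. Their gradients still differ, and (2) extracts from this difference a vector near $R_h$ for every layer.

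The first difficulty is that the learner cannot recognize anchors. However, they have inverse-polynomial probability and only $k$ per layer are needed, so it can try all choices. The second difficulty is that anchors might be unrepresentative. Novelty rules this out, because we can reach an anchor by moving in directions that the network ignores.

Once the relevant part of $R_h$ is known, (3) separates the gradient at a typical input into two parts, $\lambda_h$ and $\Gamma_h^\top\lambda_h$. Problem (4) regresses the second on the first. A change of measure converts a small regression error into a small reward error. The full proof is in Appendix C.

Novelty is generic in wide networks, even when $W_h$ is invertible.

**Proposition 1.** *Fix a network satisfying Assumption 1 and matrices $A_h^0\in\mathbb R^{k\times d}$ with $\|A_h^0\|\le1$. Let $R_h$ be the row space of $A_h^0+Z_h$, where all entries of the $Z_h$ are independent $\mathcal N(0,\sigma^2/d)$ and $12/L\le\sigma\le1$. With probability at least $1-Cd^{-1/2}$, the down-projection is $d^{-1/4}$-novel.*

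Theorem 3 then applies for all $\epsilon\ge d^{-c}$, even if the up-projections are chosen after the perturbation.

**Corollary 1 (Averaged expected value gap).** *Let $J(\pi;r)=\mathbb E_{\tau\sim\pi}r(\tau)$. Let $\Pi$ be a class of policies with $\mathbb E_\mu(d\pi/d\mu)^2\le C_{\rm cov}$, and let $\hat\pi_i$ maximize $J(\cdot\,;\hat r_i)$ over $\Pi$. Under Theorem 2 or 3,*
$$\mathbb E\,\frac1N\sum_i\Big(\sup_{\pi\in\Pi}J(\pi;r_i)-J(\hat\pi_i;r_i)\Big)\le2\sqrt{C_{\rm cov}}\;\epsilon .$$

**Theorem 4 (Lower bounds).** *The following hold for large $d$, with $k=H=1$, $L=2$, Assumptions 1 and 2 in force, and learners that may output any predictor.*

1. *Even when $\kappa=0$, achieving $\mathbb E[\mathrm{Err}]\le1/10$ needs $(d-1)/2$ comparisons in total. If users share $B$ instead of $A$, it needs $N(d-1)/2$.*
2. *Suppose that a polynomial-time learner achieves $\mathbb E[\mathrm{Err}]\le c/d$ for $N=1$ and $\kappa=0$, using only labels of independent pairs from $\mu\otimes\mu$. Then worst-case lattice problems can be approximated within polynomial factors in quantum polynomial time.*
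3. *Without novelty, consider a learner that accesses the network as an oracle and shows users only trajectories with $\|\xi\|\le d$. To achieve $\mathbb E[\mathrm{Err}]\le d^{-C}$ for $N=1$, it needs $2^{d/3}$ comparisons and evaluations, counting those made to compute a prediction.*

**Remark (Sample Complexity).** By part 1, the factor $d/N$ in (5) is optimal. The bound of Liu et al. (2025) has a term $kd$ per user for every $N$, and part 1 shows that a term of order $d$ is unavoidable in our setting when $B$ is shared. Their bound has a better dependence on $\epsilon$ and $k$, allows approximate sharing, and uses passive unsmoothed data. Our exponent $C$ depends on $k,H,L$ and has not been optimized.

## 5 Conclusion

With smoothed inputs and chosen comparisons, any Lipschitz reward network can be personalized at a cost per user that is independent of its size once $N\ge d$. For smooth networks and novel down-projections, this takes polynomial time. It remains open whether smoothness can be removed from Theorem 3, and whether smoothing only the first adapted layer suffices for natural architectures.

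---

# Supplementary Materials

## A Deferred Definitions and Preliminary Lemmas

### A.1 Deferred Definitions

Unless stated otherwise, $\mathbb E$ is over a fresh $(s,\xi)\sim\mu$, with all data-dependent objects fixed. Put $u_h^0=\Psi_h(\xi)+\xi_h$ and $P_h^\perp=I-P_h$.

An adapter is *bounded* if its blocks have rank and Frobenius norm at most $C$. A random point $X$ is *close* if $X-\xi$ lies in a fixed subspace of dimension at most $C$, and $\|X-\xi\|$ has sub-Gaussian norm at most $C$.

For a subspace $U$, the operator $\mathsf E_U$ averages a function over a standard Gaussian $U$-component. The result is invariant under shifts in $U$ and keeps the same Lipschitz bounds.

We use four standard facts.

- **(F1)** The Gaussian Poincaré inequality gives $\|e-\mathsf E_Ue\|_2^2\le\mathbb E\|P_U\nabla e\|^2$.
- **(F2)** Suppose that $e$ and $\nabla e$ are $C$-Lipschitz and $b$ is a unit vector. Integration by parts gives $\|\partial_be\|_2^2=\mathbb E[e(\langle b,\xi\rangle\partial_be-\partial_b^2e)]\le C\|e\|_2$.
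- **(F3)** If $\mathbb EX^4\le C$ and $\mathbb E\min(1,|X|)\le t\le1$, then $\|X\|_2\le Ct^{1/4}$. This follows by splitting at $|X|=1$.
- **(F4)** Consider $m$ i.i.d. matrices of Frobenius norm at most $b$. With probability at least $1-t$, their average is within $b/(t\sqrt m)$ of its mean in Frobenius norm.

### A.2 Preliminary Lemmas

**Lemma 1.** *Let $\Gamma,\Gamma'$ be bounded. Then $\|Y_\Gamma-\xi\|\le C\sum_h\|\Gamma_hu_h^0\|$, and $Y_\Gamma$ is close. The reward $r_\Gamma$ is $C$-Lipschitz with sub-Gaussian norm at most $C$, and*
$$\|r_\Gamma-r_{\Gamma'}\|_2\le C\sum_h\|\Gamma_h-\Gamma_h'\|_F .$$
*Under Assumption 2, $\nabla r_\Gamma$ is $C$-Lipschitz.*

*Proof.* Write $Y=Y_\Gamma$ and $Y'=Y_{\Gamma'}$. Then
$$Y_h-Y_h'=\Gamma_h(\Psi_h(Y)-\Psi_h(Y'))+(\Gamma_h-\Gamma_h')(\Psi_h(Y')+\xi_h).$$
Induction on $h$ gives $\|Y-Y'\|\le C\sum_h\|(\Gamma_h-\Gamma'_h)(\Psi_h(Y')+\xi_h)\|$.

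Taking $\Gamma'=0$ gives the first inequality. Since the ranks are bounded, Assumption 1 then gives closeness and the sub-Gaussian bound. It follows that every unit projection of $\Psi_h(Y')+\xi_h$ has sub-Gaussian norm at most $C$, which gives the $L^2$ bound. The Lipschitz claims follow from the chain rule. ∎

**Lemma 2 (Change of measure).** *Let $e(s,y)\in[0,C]$ be $C$-Lipschitz in $y$, and let $X$ be close. Then $\mathbb Ee(X)\le C(\mathbb Ee(\xi))^c$.*

*Proof.* Let $T$ be the subspace containing $X-\xi$, and let $t\le1/2$. Except with probability $t$, we have $\|P_TX\|\le R:=C\sqrt{\log(1/t)}$.

Condition on $s$ and $\omega=P_{T^\perp}\xi$. Suppose that $e(\omega+v)\ge t$ for some $v\in T$ with $\|v\|\le R$. Then $e\ge t/2$ on a ball of radius $ct$ around $v$ in $T$. This ball has Gaussian measure at least $(ct)^{\dim T}e^{-(R+1)^2/2}\ge t^C$, so $\mathbb E[e(\xi)\mid s,\omega]\ge t^C$.

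By Markov's inequality, such a $v$ exists with probability at most $t^{-C}\mathbb Ee(\xi)$. Hence $\mathbb Ee(X)\le Ct+Ct^{-C}\mathbb Ee(\xi)$. Optimizing over $t$ proves the claim. ∎

**Lemma 3 (Selection).** *Let $\theta\ll1/2$. Suppose that $\mathcal L$ consists of admissible adapters, and one of them has reward within $\theta$ of $r_i$ in $L^2$. With probability at least $1-\theta$, the selected reward satisfies $\operatorname{Var}_\mu(r_i-\hat r)\le C\theta$.*

*Proof.* Let $z$ and $\hat z$ be the true and selected reward differences on a pair from $\mu\otimes\mu$. By Hoeffding's inequality, with probability at least $1-\theta$ all empirical losses are within $\theta^2$ of their means. In that case $\|\tanh(z/2)-\tanh(\hat z/2)\|_2\le C\theta$.

If $|z|,|\hat z|\le t$, then $|z-\hat z|\le2e^t|\tanh(z/2)-\tanh(\hat z/2)|$. Both variables are sub-Gaussian, so $\|z-\hat z\|_2\le C\theta e^t+Ce^{-ct^2}$. Take $t=\frac12\log(1/\theta)$ and use $\|z-\hat z\|_2^2=2\operatorname{Var}_\mu(r_i-\hat r)$. ∎

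## B Proofs of Theorems 1 and 2

**Lemma 4.** *There is an event $\mathcal E$ of probability at least $1-\eta$ on which $\dim V_h\le\eta^{-C}$ and the following holds. For all subspaces $U_h\perp V_h$ of dimension at most $2k$, with $U=\bigoplus_hU_h$,*
$$\mathbb E\|P_{U_h}\nabla_hF\|^2+\sum_{l>h}\mathbb E\|P_l\,D_h\Psi_l\,P_{U_h}\|_F^2\le C\eta^2, \tag{6}$$
$$\frac1N\sum_i\|r_i-\mathsf E_Ur_i\|_2\le C\eta. \tag{7}$$

*Proof.* Let $T_\rho e(\xi)=\mathbb E_\zeta e(\rho\xi+\eta\zeta)$. Fix $(s,\xi)$ and put $z=r_i(\rho\xi+\eta\zeta)-r_i(\rho\xi-\eta\zeta)$. This is an odd, $C\eta$-Lipschitz function of $\zeta$, so $\mathbb E_\zeta z^6\le C\eta^6$. Stein's identity gives $\mathbb E_\zeta[z\zeta]=2\eta T_\rho\nabla r_i$. Since $|\tanh x-x|\le|x|^3/3$, Bessel's inequality shows that $m_i:=\mathbb E[o\zeta\mid s,\xi]/\eta$ satisfies
$$\|m_i-T_\rho\nabla r_i\|\le C\eta^2 .$$

The two comparisons are conditionally independent. The mean of $\hat\Sigma$ is therefore $\Sigma=\frac1N\sum_i\mathbb E[m_im_i^\top]$, whose trace is at most $C$. For a unit vector $v$, the variable $oo'\langle v,\zeta\rangle\langle v,\zeta'\rangle$ has bounded sub-exponential norm. Bernstein's inequality and a $1/4$-net of the sphere give, with probability at least $1-\eta/2$,
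$$\|\hat\Sigma-\Sigma\|\le C\eta^{-2}\sqrt{\frac{dH+\log(1/\eta)}{d\eta^{-10}}}\le\eta^2 .$$

Each sample in the estimate of $\Lambda_h$ is positive semidefinite with trace at most $C(1+\sum_{l>h}\dim V_l)$. By Weyl's inequality, $\dim V_h$ is at most $C\eta^{-2}$ times this quantity. Backward induction gives $\dim V_h\le\eta^{-C}$. By (F4), $\eta^{-C}$ unlabeled samples suffice, with total failure probability $\eta/2$.

For a unit vector $v\perp V_h$, both $v^\top\Lambda_hv$ and $v^\top\Sigma_{hh}v$ are at most $3\eta^2$. The first bound gives (6). The second gives
$$\frac1N\sum_i\mathbb E\|P_U\nabla T_\rho r_i\|^2\le C\eta^2,$$
because $\nabla T_\rho=\rho T_\rho\nabla$. Finally, the Hermite expansion and the inequality $(1-\rho^j)^2\le j\eta^2$ give $\|r_i-T_\rho r_i\|_2^2\le\eta^2\mathbb E\|\nabla r_i\|^2$. Now (F1) yields (7). ∎

If the dimension bound fails, the algorithm stops and returns zero adapters. From now on we work on $\mathcal E$ and fix
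$$U_h=P_h^\perp R_h,\qquad U=\textstyle\bigoplus_hU_h .$$
This subspace is the same for all users, which is the only place where sharing is needed. Call user $i$ *typical* if $\|r_i-\mathsf E_Ur_i\|_2\le\sqrt\eta$. By (7), all but a $C\sqrt\eta$ fraction of users are typical.

**Proof of Theorem 1.** Fix a typical user with adapter $\Gamma$ and reward $r$. Let
$$U_h'=U_h+P_h^\perp\operatorname{col}(\Gamma_h),\qquad U'=\textstyle\bigoplus_hU'_h .$$
We move the input along $U$ until the adapter reads nothing outside $V_h$. Define the bounded adapter $\Gamma_h'=\Gamma_hP_h-P_{U_h}$, and put
$$Y'=Y_{\Gamma'}(\xi),\qquad w_h=\Psi_h(Y')+\xi_h,\qquad \xi_h'=\xi_h-P_{U_h}w_h .$$
The rows of $\Gamma_hP_h^\perp$ lie in $U_h$, so $\Gamma_h(I-P_{U_h})=\Gamma_hP_h$. Therefore
$$\xi'_h+\Gamma_h(\Psi_h(Y')+\xi'_h)=\xi_h+\Gamma_h'w_h=Y_h' .$$
This says that $Y_\Gamma(\xi')=Y'$, so $r(\xi')=F(Y')$.

Let $\hat Y=Y_{P\Gamma P}(\xi)$. By Lemma 1, the points $\xi'$, $Y'$ and $\hat Y$ are close. Define
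$$e=|r-\mathsf E_Ur|+|F-\mathsf E_{U'}F|+\sum_h\|P_h\Psi_h-\mathsf E_{U'}P_h\Psi_h\|,$$
and let $e^*=e(\xi)+e(\xi')+e(Y')+e(\hat Y)$. Typicality, (6) and (F1) give $\|e\|_2\le C\sqrt\eta$. Lemma 2 then gives $\mathbb E\min(1,e^*)\le C\eta^c$.

Since $\xi'-\xi\in U$, we have $|r(\xi)-F(Y')|\le e^*$. Next,
$$Y_h'-\hat Y_h=(P_h^\perp\Gamma_hP_h-P_{U_h})w_h+P_h\Gamma_hP_h\big(\Psi_h(Y')-\Psi_h(\hat Y)\big).$$
The first term lies in $U'_h$. The function $\mathsf E_{U'}P_h\Psi_h$ is Lipschitz and $U'$-invariant. Hence $b_h=\operatorname{dist}(Y_h'-\hat Y_h,U_h')$ satisfies
$$b_h\le Ce^*+C\sum_{l<h}b_l,$$
and so $b_h\le Ce^*$ for all $h$. Comparing $F$ with $\mathsf E_{U'}F$ in the same way gives $|F(Y')-F(\hat Y)|\le Ce^*$.

Thus $|r-r_{P\Gamma P}|\le Ce^*$, and (F3) gives $\|r-r_{P\Gamma P}\|_2\le C\eta^c$. The users who are not typical contribute at most $C\sqrt\eta$ to the average. ∎

**Proof of Theorem 2.** Choose $\eta\ll\theta\ll\epsilon$, both fixed powers of $\epsilon$. Let $\mathcal L$ be a $c\theta$-net, in Frobenius norm, of the admissible adapters with $\Gamma=P\Gamma P$. Gridding the two factors in bases of the $V_h$ constructs such a net with size and time at most $\exp(\eta^{-C})$.

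By the preceding proof and Lemma 1, the net meets the hypothesis of Lemma 3 for every typical user. Selection uses $\eta^{-C}$ comparisons. Admissible adapters always have error at most $C$, so $\mathbb E[\mathrm{Err}]\le C(\sqrt\theta+\sqrt\eta)\le\epsilon$. ∎

## C Proof of Theorem 3

Choose the parameters as fixed powers of $\epsilon$, rounding $n$, with
$$\eta\ll1/n\ll\delta\ll\alpha\ll\theta\ll\epsilon .$$
The hypothesis $\kappa\ll\epsilon$ is taken to mean $\kappa\ll\delta$. The parameter $\alpha$ appears only in the analysis.

Fix a typical user with adapter $\Gamma_h=B_hA_h$ and reward $r$. Write $Y=Y_\Gamma(\xi)$. Define two vector fields by backward recursion:
$$\lambda_h(y)=\nabla_hF(y)+\sum_{l>h}D_h\Psi_l(y)^\top p_l(y),\qquad p_h(y)=\Gamma_h^\top\lambda_h(y)\in R_h . \tag{8}$$
Both are bounded by $C$ and are $C$-Lipschitz. The vector $\lambda_h(Y)$ is the total derivative of the reward with respect to $Y_h$. It follows from (1) that
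$$g_h:=\nabla_hr(\xi)=\lambda_h(Y)+p_h(Y). \tag{9}$$

Call $(s,\xi)$ a *$\delta$-anchor* if $\|A_hu_h^0\|\le\delta$ for all $h$. By Lemma 1, $\|Y-\xi\|\le C\delta$ at such a point.

### C.1 Three lemmas

**Lemma 5 (Stability).** *Suppose that $\hat\Gamma$ is admissible and $\mathbb E\|(\hat\Gamma_h-\Gamma_h)^\top\lambda_h(\xi)\|\le t$ for all $h$. Then $\|r_{\hat\Gamma}-r\|_2\le Ct^c$.*

*Proof.* For $a\in[0,1]$, consider the hybrid adapter
$$\big(\hat\Gamma_{<h},\ (1-a)\Gamma_h+a\hat\Gamma_h,\ \Gamma_{>h}\big),$$
and let $X$ be its point in (1). The field $\lambda_h$ involves only $\Gamma_{>h}$. Hence the derivative of the hybrid reward in $a$ is
$$\big\langle(\hat\Gamma_h-\Gamma_h)^\top\lambda_h(X),\ \Psi_h(X)+\xi_h\big\rangle .$$
The first vector is bounded, and has expected norm at most $Ct^c$ by Lemmas 1 and 2. It lies in a fixed subspace of dimension at most $2k$, on which the second vector has sub-Gaussian length. Hölder's inequality bounds the $L^2$ norm of the derivative by $Ct^c$. Integrate over $a$ and sum over $h$. ∎

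**Lemma 6 (Anchors are representative).** *Let $e(y)=\|E\lambda_h(y)\|$, where $E$ is a fixed matrix of rank at most $2k$ and norm at most $C$. Suppose that $\mathbb Ee(\xi)\ge t$ and $\kappa\ll\delta'\ll t\le1/2$. Then*
$$\Pr\big[(s,\xi)\text{ is a }\delta'\text{-anchor and }e(Y)\ge t/4\big]\ge(\delta')^{C}.$$

*Proof.* Let $K=\bigoplus_hK_h$. By novelty and (F1), the functions $F$ and $A_l\Psi_l$ are within $C\kappa$ in $L^2$ of their $\mathsf E_K$-averages.

Unroll (8) using $p_l=A_l^\top B_l^\top\lambda_l$. In a basis of the range of $E$, the coordinates of $E\lambda_h$ are polynomials in at most $C$ fixed directional derivatives of $F$ and of the coordinates of $A_l\Psi_l$. The degrees and coefficients are bounded by $C$. Replace each of these functions by its $\mathsf E_K$-average. By (F2), this produces a bounded $K$-invariant function $\bar e$ with $\mathbb E|e-\bar e|\le C\sqrt\kappa$. In particular, $\Pr[\bar e\ge t/2]\ge ct$.

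Condition on $s$ and $\omega=P_{K^\perp}\xi$, which determine $\bar e$. Consider the $C$-Lipschitz map
$$z:K\to\mathbb R^{kH},\qquad z_h(v)=A_h\big(\Psi_h(\omega+v)+\omega_h+v_h\big).$$
The restriction of $A_h$ to $K_h$ has an inverse of norm at most $L$, and $\Psi_h$ involves only earlier blocks. Solving for $v_1,\dots,v_H$ in order gives a zero $v^*$ of $z$ with $\|v^*\|\le C\|z(0)\|$.

The variable $\|z(0)\|$ is sub-Gaussian, since it is at most $\sum_h\|A_hu_h^0\|+C\|P_K\xi\|$. So with probability at least $ct$, we have both $\bar e\ge t/2$ and $\|v^*\|\le C\sqrt{\log(1/t)}$. In that case the ball of radius $c\delta'$ around $v^*$ consists of $\delta'$-anchors, and has Gaussian measure at least $(t\delta')^C$ in $K$.

We now discard the event $|e(\xi)-\bar e|>t/8$. Its probability is at most $C\sqrt\kappa/t$, which is negligible because $\kappa\ll\delta'$. At the remaining anchors, $e(Y)\ge3t/8-C\delta'\ge t/4$. ∎

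**Lemma 7 (Little is lost outside $V_h$).** *For every $h$,*
$$\mathbb E\|P_h^\perp p_h(Y)\|+\mathbb E\|\Gamma_h^\top P_h^\perp\lambda_h(Y)\|\le C\eta^c .$$

*Proof.* Take $U_h'$ as in the proof of Theorem 1. By Assumption 2, the functions $\|P_{U'_h}\nabla_hF\|$ and $\|P_lD_h\Psi_lP_{U'_h}\|$ are bounded and Lipschitz. Applying (6), Lemma 2 and (8) gives
$$\mathbb E\|P_{U_h'}\lambda_h(Y)\|\le C\eta^c+C\sum_{l>h}\mathbb E\|P_l^\perp p_l(Y)\| .$$
Since $p_h\in R_h$, equation (9) gives
$$P_h^\perp p_h(Y)=P_{U_h}p_h(Y)=P_{U_h}g_h-P_{U_h}\lambda_h(Y).$$
Typicality and (F2), applied to $r-\mathsf E_Ur$, give $\mathbb E\|P_{U_h}g_h\|\le C\eta^{1/4}$.

Backward induction now bounds both $\mathbb E\|P_h^\perp p_h(Y)\|$ and $\mathbb E\|P_{U_h'}\lambda_h(Y)\|$ by $C\eta^c$. The rows of $\Gamma_h^\top P_h^\perp$ lie in $U'_h$, which finishes the proof. ∎

### C.2 Analysis of Algorithm 2

Steps 1 to 4 below hold together with probability at least $1-C\delta$.

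**Step 1: Anchors reveal $p_h$.** For a unit vector $v$, the comparison of $(s,\xi\pm tv)$ has mean label $t\,\partial_vr+O(t^2)$. Let $v$ range over orthonormal bases of the $V_h$, and take $t=c\delta/\sqrt{1+\dim V_h}$. By Hoeffding's inequality, $\eta^{-C}$ comparisons give $\|\hat g_h^j-P_hg_h\|\le\delta$ at all probes.

By Lemma 7, Markov's inequality and $\eta\ll1/n$, we also have $\|P_h^\perp p_h(Y)\|\le\delta$ at all probes. If probe $j$ is a $\delta$-anchor, then (2), (8), (9) and $\|Y-\xi\|\le C\delta$ give
$$\|\hat p_h^j-p_h(Y)\|\le C\delta+C\sum_{l>h}\|\hat p_l^j-p_l(Y)\| .$$
Hence $\|\hat p_h^j-p_h(Y)\|\le C\delta$ for all $h$.

**Step 2: Some choice of probes finds the relevant row spaces.** We claim that for some $I_1,\dots,I_H$,
$$\text{every unit vector of }S_h\text{ is within }\sqrt\delta\text{ of }R_h,\qquad \mathbb E\operatorname{dist}(p_h(Y),S_h)\le2\alpha . \tag{10}$$

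Fix $h$ and split the probes into $k$ groups of equal size. We build a subspace $S^\circ\subseteq R_h$, starting from $\{0\}$ and using one group per round.

Suppose that $\mathbb E\operatorname{dist}(p_h(Y),S^\circ)>\alpha$. By Lemma 2, $\mathbb E\operatorname{dist}(p_h(\xi),S^\circ)\ge t:=\alpha^C$. Apply Lemma 6 with $E=(I-P_{S^\circ})\Gamma_h^\top$ and $\delta'=\delta$. Each probe in the next group is then, with probability at least $\delta^C$, a $\delta$-anchor with $\operatorname{dist}(p_h(Y),S^\circ)\ge t/4$. Since $1/n\ll\delta$, the group contains such a probe except with probability $\delta$. Add its index to $I_h$ and its vector $p_h(Y)$ to $S^\circ$.

Because $\dim R_h=k$, after at most $k$ rounds we have $\mathbb E\operatorname{dist}(p_h(Y),S^\circ)\le\alpha$. The chosen vectors have norm at most $C$ and Gram–Schmidt lengths at least $t/4$. Their matrix therefore has least singular value at least $\alpha^C$. By Step 1, $\|P_{S_h}-P_{S^\circ}\|\le\delta\alpha^{-C}\le\sqrt\delta$. This proves (10).

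We now analyze the iteration of Algorithm 2 that uses these sets.

**Step 3: $M_h$ separates the gradient.** By (10) and novelty, the restriction of $P_{K_h}$ to $S_h$ has least singular value at least $1/(2L)$. Hence
$$M^*=(P_{K_h}|_{S_h})^+P_{K_h}P_h$$
is feasible for (3). For every vector $w$,
$$\|M^*w\|\le2L\big(\|P_{K_h}w\|+\|P_{K_h}P_h^\perp w\|\big).$$

Take $w=\nabla_hF$, or $w=(D_h\Psi_l)^\top v$ for a unit vector $v\in S_l\subseteq V_l$. The first term has $L^2$ norm at most $\kappa+C\sqrt\delta$, by novelty and (10). The second has $L^2$ norm at most $C\eta$, by (6) applied to the subspace $P_h^\perp K_h$. So the expectation of (3) at $M^*$ is at most $C\delta$.

The objective (3) is the inner product of $M^\top M$ with a random matrix, and both have Frobenius norm at most $C$. By (F4), its empirical and population values differ by at most $C\delta$, uniformly over feasible $M$. Thus the expectation of (3) at $M_h$ is also at most $C\delta$.

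Lemma 2 moves this bound from $\xi$ to $Y$, where it becomes $C\delta^c\le\alpha^2$. Together with (8) and (10), this gives $\mathbb E\|M_h\lambda_h(Y)\|\le C\alpha$. Since $M_h$ is the identity on $S_h$, (10) also gives $\mathbb E\|M_hp_h(Y)-p_h(Y)\|\le C\alpha$. By (9),
$$\mathbb E\|M_hg_h-p_h(Y)\|\le C\alpha . \tag{11}$$

**Step 4: The regression recovers the action of $\Gamma_h$.** For $G$ feasible in (4), define the residual
$$\varrho(G)=G(g_h-M_hg_h)-M_hg_h=G\lambda_h(Y)-p_h(Y)-(G+I)\big(M_hg_h-p_h(Y)\big).$$
The matrix $G^*=P_{S_h}\Gamma_h^\top P_h$ is feasible, and
$$G^*\lambda_h-p_h=-(I-P_{S_h})p_h-P_{S_h}\Gamma_h^\top P_h^\perp\lambda_h .$$
All these vectors are bounded. By (10), (11) and Lemma 7, $\mathbb E\|\varrho(G^*)\|^2\le C\alpha$.

We also have $\varrho(G)=(G-GM_h-M_h)P_hg_h$, and the matrix in parentheses has Frobenius norm at most $C$. Apply (F4) to the second moment of $P_hg_h$, and use the gradient accuracy from Step 1. This shows that (4) is within $C\delta$ of $\mathbb E\|\varrho(G)\|^2$, uniformly over all such matrices. The dependence of $S_h$ and $M_h$ on the probes is therefore harmless.

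It follows that $\mathbb E\|\varrho(G_h)\|^2\le C\alpha$. Using (11) once more,
$$\mathbb E\|(G_h-\Gamma_h^\top)\lambda_h(Y)\|\le C\sqrt\alpha . \tag{12}$$

**Step 5: Conclusion.** Choose $t$ and $\delta'$ with $\alpha\ll\delta'\ll t\ll\theta$. Suppose that $\mathbb E\|(G_h-\Gamma_h^\top)\lambda_h(\xi)\|\ge t$ for some $h$. Lemma 6 would then make the left side of (12) at least $(\delta')^Ct/4$, a contradiction.

Lemma 5 therefore shows that the admissible adapter $(G_h^\top)_h$ has reward within $Ct^c\le\theta$ of $r$. Lemma 3 applies. Accounting for the failure events and for users who are not typical,
$$\mathbb E[\mathrm{Err}]\le C(\sqrt\theta+\delta+\sqrt\eta)\le\epsilon .$$

The list has at most $(n+1)^{kH}\le\epsilon^{-C}$ members. Problems (3) and (4) are least-squares problems with affine constraints and one norm constraint, and solving them within $\delta$ suffices. The personal stage uses $\epsilon^{-C}$ comparisons, and the shared stage uses $2\lceil d\eta^{-10}/N\rceil$ per user. This gives (5) and the stated running time. ∎

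## D Deferred Proofs in Section 4.3

### D.1 Proof of Proposition 1

Let $K_h$ be the row space of $Z_h$. It is uniformly distributed and independent of $R_l$ for $l>h$, and $\mathbb E P_{K_h}=(k/d)I$. Since $\|\nabla_hF\|\le L$ and $\|A_lD_h\Psi_l\|_F\le L\sqrt k$, the sum in Definition 1 has mean at most $C/d$. By Markov's inequality, it is at most $d^{-1/2}$ except with probability $Cd^{-1/2}$.

The entries of $Z_hZ_h^\top-\sigma^2I$ and $Z_h(A_h^0)^\top$ have mean zero and variance $O(1/d)$. Except with probability $C/d$, both matrices have norm at most $\sigma^2/4$. Then $\|Z_h\|\le2\sigma$. For $a=(A_h^0+Z_h)^\top w$ we have $\|a\|\le3\|w\|$, and
$$\|P_{K_h}a\|\ge\frac{\|Z_ha\|}{2\sigma}\ge\frac{\sigma\|w\|}{4}\ge\frac{\|a\|}{L}.\qquad∎$$

### D.2 Proof of Corollary 1

Let $b=\mathbb E_\mu(r_i-\hat r_i)$. By Cauchy–Schwarz, every $\pi\in\Pi$ satisfies
$$|J(\pi;r_i)-J(\pi;\hat r_i)-b|\le\sqrt{C_{\rm cov}\operatorname{Var}_\mu(r_i-\hat r_i)} .$$
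Apply this to $\pi$ and to $\hat\pi_i$, use the optimality of $\hat\pi_i$, and average over $i$. ∎

### D.3 Proof of Theorem 4

In all three parts $W=I$, $\Psi=0$, and $s$ is trivial. Let $m=d-1$ and write $\xi=(\xi_0,\xi')\in\mathbb R\times\mathbb R^m$. For a function $r$, let $\Delta r$ be its difference on a fresh pair from $\mu\otimes\mu$.

**Part 1.** Take $F(y)=y_0$ and $\Gamma_i=e_0(0,w_i)^\top$, with $w_i$ uniform in $\{\pm m^{-1/2}\}^m$. Then $r_i=\xi_0+\langle w_i,\xi'\rangle$, and each down-projection is $0$-novel.

By Bessel's inequality, $\hat w_i=\mathbb E[\hat r_i\xi']$ satisfies $\|\hat w_i-w_i\|^2\le\operatorname{Var}_\mu(r_i-\hat r_i)$. The fraction of wrong signs in $\hat w_i$ is at most $\min(1,\|\hat w_i-w_i\|^2)$. So $\mathbb E[\mathrm{Err}]\le1/10$ implies that the expected fraction of wrong signs is at most $1/10$.

By Fano's inequality, the transcript then carries at least half a bit per independent sign. Each comparison supplies at most one bit. If all the $w_i$ are equal, users share $A$ and there are $m$ signs. If the $w_i$ are independent, users share $B=e_0$ and there are $Nm$ signs. ∎

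**Part 2.** We use the following theorem of Bruna et al. (2021). Let $w$ be a uniform unit vector in $\mathbb R^m$. A CLWE sample is $(x,z)$, where
$$x\sim\mathcal N(0,I/2\pi),\qquad z=\gamma\langle w,x\rangle+e \bmod 1,\qquad e\sim\mathcal N(0,\beta^2/2\pi).$$
Suppose that $\gamma\ge2\sqrt m$, $\beta\in(0,1)$, and $\gamma/\beta$ is polynomially bounded. If these samples can be efficiently distinguished from samples with independent uniform $z$, then worst-case lattice problems can be approximated within polynomial factors in quantum polynomial time.

Set $\gamma=2\sqrt m$ and $\omega=\sqrt{2\pi}\gamma$. Take $F(y)=\omega^{-2}\cos(\omega y_0)$ and $\Gamma=e_0(0,w)^\top$. The down-projection is $0$-novel, and
$$r=\omega^{-2}\cos(\omega\xi_0+\omega\langle w,\xi'\rangle).$$

Given a sample $(x,z)$, put $\xi'=\sqrt{2\pi}x$, draw $\xi_0\sim\mathcal N(0,1)$, and let $\tilde r=\omega^{-2}\cos(\omega\xi_0+2\pi z)$. Train the learner on labels generated from $\tilde r$. On one fresh pair, accept if $|\Delta\tilde r-\Delta\hat r|\le\omega^{-2}/10$.

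For CLWE samples, $|\tilde r-r|\le2\pi|e|/\omega^2$. If $\beta$ is a small enough inverse polynomial, the training data are within $o(1)$ in total variation of genuine data. If $\mathbb E[\mathrm{Err}]\le\omega^{-2}/1000$, Markov's inequality shows that we accept with probability at least $0.9$.

For uniform $z$, the cosine of a uniform angle must fall in a given interval of length $1/5$. This has probability at most $\arccos(4/5)/\pi<1/4$. The two cases are distinguished, and $\omega^2=8\pi m$ gives the claimed accuracy. ∎

**Part 3.** We embed a hidden shift problem and use a collision argument in the style of Simon (1997).

Let $\sigma:\mathbb Z^m\to\{\pm1\}$ be uniformly random. Choose three smooth functions with values in $[0,1]$ and polynomially bounded derivatives up to order two:

- $\chi$ is $1$-periodic, vanishes within $1/(40m)$ of the integers, and equals $1$ at distance at least $1/(20m)$ from them.
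- $\psi_1$ is supported in $[1/2,3]$ and equals $1$ on $[1,2]$.
- $\psi_2(y')$ equals $1$ for $\|y'\|\le2d$ and vanishes for $\|y'\|\ge3d$.

With $w(y)=\sqrt m\,y'/y_0$, set
$$F(y)=a\,\psi_1(y_0)\,\psi_2(y')\,\sigma(\lfloor w\rfloor)\prod_{j}\chi(w_j).$$
For $a=d^{-C}$, Assumptions 1 and 2 hold.

Draw $b$ uniformly from $\{0,1\}^m$ and let $\Gamma=m^{-1/2}(0,b)e_0^\top$. Then $w(Y_\Gamma)=w(\xi)+b$. For $\|\xi\|\le d$ we obtain
$$r(\xi)=a\,\psi_1(\xi_0)\,\sigma(\lfloor w(\xi)\rfloor+b)\prod_j\chi(w_j(\xi)).$$

Suppose that the learner and its predictions on a test pair make $Q\le2\cdot2^{d/3}$ queries. Consider an ideal experiment in which the reward uses an independent random function $\sigma'$ in place of $\sigma(\cdot+b)$. There the whole execution is independent of $b$. The two experiments can be coupled to agree unless some cell $c_1$ evaluated in the network and some cell $c_2$ used in the reward satisfy $c_1=c_2+b$, or a test point has norm above $d$. This has probability at most $Q(2Q+2)2^{-m}+o(1)=o(1)$.

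The first test point has $\xi_0\in[1,2]$ with probability above $0.13$. Given such a $\xi_0$, each $w_j$ has density at most $2$ modulo $1$, so all the factors $\chi(w_j)$ equal $1$ with probability at least $4/5$. Each cell has conditional probability at most $2^{-m}$. So, except with probability $o(1)$, the cell of this point differs from all other cells used in the reward.

In the ideal experiment, its reward is then a uniform element of $\{\pm a\}$, independent of the predictions and of the second test reward. Consequently, in the real experiment,
$$\Pr\big[|\Delta r-\Delta\hat r|\ge a\big]\ge0.04 .$$
Since $\mathbb E(\Delta r-\Delta\hat r)^2=2\operatorname{Var}_\mu(r-\hat r)$, this gives $\mathbb E[\mathrm{Err}]\ge a/50$. ∎
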